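# A staircase of minimax rates for the conditional covariance matrix of sliced inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of Cov(E[X|Y]) in a K-index model when smoothness is imposed on the link and not on the inverse regression curve. The predictor is bounded and has a Lipschitz regression on the indices. The indices and the noise have a Lipschitz density bounded below on a cube. The link is s-Hölder, and the density of Y is bounded by a sufficiently large constant. We prove that the minimax exponent is discontinuous in s. For K ≤ 4 we determine it everywhere except at its jump points: it is a step function with values among 0, 1/4, 1/3 and 1/2. For every K, each value 1/j with 2 ≤ j ≤ K is taken on an interval, no polynomial rate exists if s < K+1, and a slicing estimator attains the nonparametric efficiency bound if s > 2K.

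## 1 Introduction

Let $X\in\mathbb R^p$ and $Y\in\mathbb R$ follow the model of Li (1991),
$$Y=\phi(v_1^\top X,\dots,v_K^\top X,\epsilon),\tag{1}$$
with $\epsilon$ independent of $X$. Sliced inverse regression is based on the covariance matrix of the curve $m(Y)=E[X|Y]$.

Loubes, Marteau, Solís & Da Veiga (2011) estimate this matrix efficiently, building on Laurent (1996) and Da Veiga & Gamboa (2013). They work on a cube, with densities of $(X_i,X_j,Y)$ that are smooth and bounded above and below. Other analyses put the regularity directly on $m$:

- Hsing & Carroll (1992) and Zhu & Ng (1995) bound its variation.
- Lin, Zhao & Liu (2018) and Huang, Tian & Lin (2023) assume forms of sliced stability. Neykov, Lin & Liu (2016) verify such a condition in certain monotone single-index models.
- Klein & Rochet (2023) reach the efficient variance when the curve is Lipschitz.
- Dette & Han (2026) obtain efficiency when the curve can be estimated at rate $o(n^{-1/4})$.

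However, what one specifies in (1) is $\phi$. We therefore keep the cube and bounds on the densities, and ask what each additional derivative of $\phi$ is worth.

The gain turns out to come in jumps. Under the assumptions of Section 3.1, with a large enough bound on the density of $Y$, the minimax risk for an $s$-Hölder link is $n^{-\alpha+o(1)}$, where $\alpha$ is as follows.

| | $\alpha=0$ | $\alpha=1/4$ | $\alpha=1/3$ | $\alpha=1/2$ |
|---|---|---|---|---|
| $K=1$ | $s<2$ | | | $s>2$ |
| $K=2$ | $s<3$ | | | $s>3$ |
| $K=3$ | $s<4$ | | $4<s<9/2$ | $s>9/2$ |
| $K=4$ | $s<5$ | $5<s<16/3$ | $16/3<s<6$ | $s>6$ |

Plateaus and jumps also occur for every larger $K$, although our bounds then leave some intervals of $s$ undecided. We know of no earlier result of this kind for inverse regression.

The upper bound rests on a regularity theorem for images of measures. For polynomial and semialgebraic maps, related estimates are due to Basu, Guo, Zhang & Zorin-Kranich (2021) and Kosov (2025). We pass to finite smoothness by the polynomial approximation method of Yomdin (1983, 1987). The new step is to show that a bounded density confines the very flat critical points to a set of codimension two. The lower bound uses a random version of the function of Whitney (1935), and priors with matching moments in the spirit of Lepski, Nemirovski & Spokoiny (1999).

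Section 2 introduces the estimator, and Section 3 gives the assumptions and the rates. Section 4 states the regularity theorem. Proofs are in Section 5 and technical lemmas in Section 6.

## 2 Methodology

Since $\operatorname{Cov}(m(Y))=T-E[X]E[X]^\top$, with
$$T=E[m(Y)m(Y)^\top],$$
we concentrate on $T$. The same rates hold for the covariance, because $E[X]$ is estimable at rate $n^{-1/2}$ and is fixed in all our lower bounds. We write $|\cdot|$ for the maximum norm of an array and for the Lebesgue measure of a set.

Sort an i.i.d. sample $(X^{(k)},Y^{(k)})_{k\le n}$ by its responses. Cut it into consecutive blocks with sizes between $b$ and $2b$, where $b=1+\lceil\log n\rceil$. Put $W_{kl}=1/(b'-1)$ if $k\ne l$ belong to a common block of size $b'$, and $W_{kl}=0$ otherwise. Our estimator is that of Hsing & Carroll (1992) and Zhu & Ng (1995):
$$\widehat T=\frac1n\sum_{k,l}W_{kl}X^{(k)}X^{(l)\top}.$$

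Let $I_1,\dots,I_N$ be the consecutive quantile intervals with $P(Y\in I_l)=1/N$. Let $m_N$ equal $E[X|Y\in I_l]$ on $I_l$. Following Loubes et al. (2011), set
$$H_1(x,y)=xm(y)^\top+m(y)x^\top-m(y)m(y)^\top .$$

**Proposition 1 (Linearization).** *Suppose that $X\in[0,1]^p$, that $Y$ has no atoms, and that $E|m(Y)-m_N(Y)|\le C_1N^{-\gamma}$ for all $N$, with $0<\gamma<1$. Then*
$$\widehat T=\frac1n\sum_kH_1(X^{(k)},Y^{(k)})+\Gamma_n,\qquad E|\Gamma_n|\le C\big(n^{-\gamma}\log n+(n\log n)^{-1/2}\big),$$
*where $C$ depends only on $C_1,\gamma,p$.*

The following heuristic indicates which $\gamma$ to expect. Take $Y=\psi(Z)+\epsilon^j$, where $Z\in[0,1]^K$ and $\psi$ varies by only $h=r^s$ on most cubes of side $r$. Each cube, together with the event $\epsilon\le h^{1/j}$, puts mass $r^Kh^{1/j}$ on an interval of length $h$. A bounded density permits this only if $K/s+1/j\ge1$. These spikes have total mass $h^{1/j}$, and they cannot be resolved when $h\approx1/n$. Finally, smoothness forces any power $j<s$ to be an integer.

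## 3 Main Results

### 3.1 Hypothesis and Assumptions

Fix $1\le K\le p$, $s>0$, $L\ge2$ and $B\ge2$. Write $d=K+1$, $Z=(v_1^\top X,\dots,v_K^\top X)$ and $V=(Z,\epsilon)$.

Let $\mathcal H(s,L)$ be the Hölder ball on the unit cube. Its members have derivatives of orders $0,\dots,k=\lceil s\rceil-1$ bounded by $L$, and those of order $k$ are $(s-k)$-Hölder with constant $L$. The corresponding norm is $\|\cdot\|_s$.

**Assumption 1.** $X\in[0,1]^p$, and $V$ takes values in $[0,1]^d$, where it has a density $q\ge1/L$. The functions $q$ and $q_k=q\,E[X_k|V=\cdot\,]$, $k\le p$, belong to $\mathcal H(1,L)$.

**Assumption 2.** $\phi\in\mathcal H(s,L)$.

**Assumption 3.** $Y$ has a density $f\le B$.

Assumption 1 holds, for instance, when $X$ and $\epsilon$ are uniform and $Z=(X_1,\dots,X_K)$. Its lower bound on $q$ is a real restriction, which our upper bound uses throughout. No lower bound on $f$ is required.

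Let $\mathcal P$ be the set of laws (1) satisfying these assumptions, and let
$$R_n=\inf_{\widetilde T}\sup_{\mathcal P}E|\widetilde T-T|.$$

### 3.2 Estimation of T

**Theorem 1.** *Let $1\le j\le K$ be an integer and let $s>K(j+1)/j$. For every*
$$0<\gamma<\min\Big\{\frac1j,\;1-\frac{K-1}s\Big\},\tag{2}$$
*we have $\sup_{\mathcal P}E|\widehat T-T|\le C(n^{-\gamma}+n^{-1/2})$.*

*If $s>2K$, then $\sup_{\mathcal P}\sqrt n\,E|\Gamma_n|\to0$, and for every law in $\mathcal P$,*
$$\sqrt n\operatorname{vech}(\widehat T-T)\xrightarrow{\mathcal D}\mathcal N\big(0,\operatorname{Cov}(\operatorname{vech}H_1(X,Y))\big).$$

This covariance is the Cramér–Rao bound of Loubes et al. (2011) for the nonparametric model.

**Theorem 2 (Lower bounds).** *There is $B_0=B_0(s,K)$ such that the following hold for $B\ge B_0$ and large $n$.*

1. *$R_n\ge cn^{-1/2}$.*
2. *If $3\le j\le K$ and $s<Kj/(j-1)$, then $R_n\ge n^{-1/j-o(1)}$.*
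3. *If $s<K+1$, then $R_n\ge(\log n)^{-C}$.*

*Parts 2 and 3 remain true when the directions are known and $X$ and $\epsilon$ are known to be uniform.*

Comparing the two theorems gives the staircase.

**Corollary 1.** *Let $B\ge B_0(s,K)$. Then $R_n=n^{-\alpha+o(1)}$, where*
$$\alpha=\begin{cases}0&\text{if } s<K+1,\\[2pt] 1/j&\text{if }\max\Big\{\dfrac{K(j+1)}j,\dfrac{(K-1)j}{j-1}\Big\}<s<\dfrac{Kj}{j-1},\quad 3\le j\le K,\\[6pt] 1/2&\text{if } s>\max\{K+1,\;3K/2,\;2K-2\}.\end{cases}$$

The maximum in the middle line equals $K(j+1)/j$ when $j^2\ge K$. For $K\le4$ the corollary thus covers every $s$ except the jump points.

For every $K$, a jump occurs at each point $s_j=Kj/(j-1)$ with $3\le j\le K+1$. Indeed, below $s_j$ no exponent larger than $1/j$ is attainable. Above $s_j$, every exponent smaller than $\min\{1/(j-1),\,1/j+1/s_j\}$ is attained.

We do not determine the exponent at the jump points. For $K\ge5$ we also leave open the intervals $K(j+1)/j<s<(K-1)j/(j-1)$ with $2\le j<\sqrt K$. Our lower bounds concern the matrix and not the directions $v_k$.

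## 4 Approximation of the inverse regression curve

Theorem 1 reduces to the following estimate.

**Theorem 3.** *Let $1\le j\le K$ be an integer, let $s>K(j+1)/j$, and let $\gamma$ satisfy (2). Then, for all $N\ge1$,*
$$\sup_{\mathcal P}E|m(Y)-m_N(Y)|\le CN^{-\gamma}.$$

We now set up its proof. Note that $s>K+1\ge j+1\ge2$ and that
$$\kappa:=\frac{sj}{j+1}-K>0.$$
Assumptions 1 and 3 give, for every interval $I$,
$$|\phi^{-1}(I)|\le LB|I|.\tag{3}$$

Take the $I_l$ to partition the range of $\phi$. Writing $u_I$ for the Lebesgue average of $u$ on $I$, define the seminorm
$$\omega(u)=\sum_l\int_{I_l}|u-u_{I_l}|.$$
Fix $\varrho\in\{q,q_1,\dots,q_p\}$. For a Borel set $G\subset[0,1]^d$, let $u_G$ be the density of the image of $\varrho1_G$ under $\phi$, and put $\omega(G)=\omega(u_G)$. This quantity is subadditive over disjoint unions, and $\omega(G)\le2L|G|$.

Fix a large integer $t_*$. For $0\le t\le t_*$ put
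$$\delta=N^{-1/(st_*)},\qquad \rho_t=\delta^t,\qquad h_t=\rho_t^s,\qquad w_t=h_t^{1/(j+1)}.$$

A semialgebraic set or map has *bounded complexity* if it is described by boundedly many polynomials of bounded degree. In the proof of Theorem 3 and in Lemmas 1–3, these bounds and the constants $c,C$ may depend on $t_*$, but not on $N$ or on the law. Exponents written $C_0$ depend only on $s$ and $K$. We may assume that $N$ is large.

A *cell of generation $t$* is a semialgebraic set $S\subset[0,1]^d$ of bounded complexity such that
$$\operatorname{diam}S\le\rho_t,\qquad\operatorname{diam}\phi(S)\le Ch_t,\qquad|\nabla^i\phi|\le Cw_t^{\,j+1-i}\ \text{ on }S\quad(1\le i\le j).$$
The whole cube is a cell of generation 0. Let $S^+$ be the $w_t$-neighbourhood of $S$ in $[0,1]^d$. Taylor's formula gives
$$\operatorname{diam}\phi(S^+)\le Ch_t,\qquad|\nabla^i\phi|\le Cw_t^{\,j+1-i}\ \text{ on }S^+\quad(1\le i\le j+1).\tag{4}$$

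## 5 Proofs

**Proof of Proposition 1.** The function $m_{2N}-m_N$ is constant on $2N$ equally likely intervals. Its total variation is therefore at most $4N\,E|m_{2N}(Y)-m_N(Y)|$. Summing over powers of two shows that $\operatorname{TV}(m_N)\le CN^{1-\gamma}$ when $N$ is a power of two.

Write $m^{(k)}=m(Y^{(k)})$, $\xi^{(k)}=X^{(k)}-m^{(k)}$ and $D_k=\sum_lW_{kl}m^{(l)}-m^{(k)}$. The matrix $W$ is symmetric and doubly stochastic. Taking a power of two $N\asymp n$, we get
$$\bar D:=\frac1nE\sum_k|D_k|\le2E|m(Y)-m_N(Y)|+\frac{2b}n\operatorname{TV}(m_N)\le Cbn^{-\gamma}.$$
Moreover,
$$n\Gamma_n=\sum_km^{(k)}D_k^\top+\sum_k\big(\xi^{(k)}D_k^\top+D_k\xi^{(k)\top}\big)+\sum_{k\ne l}W_{kl}\xi^{(k)}\xi^{(l)\top}.$$
Given the responses, the $\xi^{(k)}$ are independent, centred and bounded. Also $|D_k|\le1$ and $\sum W_{kl}^2\le n/(b-1)$. The three sums thus contribute at most $C\bar D$, $C(\bar D/n)^{1/2}$ and $C(nb)^{-1/2}$ to $E|\Gamma_n|$. ∎

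**Proof of Theorem 1.** Apply Theorem 3 and Proposition 1 with a slightly larger $\gamma$. The variable $H_1(X,Y)$ is bounded and has mean $T$, which gives the risk bound. If $s>2K$, we may take $j=1$ and $\gamma>1/2$. The central limit theorem then concludes the proof. ∎

**Proof of Theorem 2.** Throughout, $Z=(X_1,\dots,X_K)$ and $\epsilon$ is uniform. For part 1, take $Y=X_1$ and give $X$ the density $1+t((x_1-\frac12)^2-\frac1{12})$, with $t\in\{0,n^{-1/2}\}$. The two values of $T_{11}$ differ by $n^{-1/2}/180$, and the two sample laws have bounded Kullback divergence. Le Cam's two-point bound applies.

For parts 2 and 3, let $X$ be uniform. Put $\tau=1/j$ in part 2 and $\tau=1/(K+1)$ in part 3. In both cases $\tau\le1/2$ and $s<s':=K/(1-\tau)$. For a large integer $\ell$, put
$$a_i=i^{12}2^{-s'i},\qquad h=a_\ell,\qquad r=2^{-\ell-2},\qquad w=\begin{cases}h^\tau&\text{in part 2,}\\1&\text{in part 3.}\end{cases}\tag{5}$$
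Then $\beta:=r^Kh^{\tau-1}\asymp\ell^{-12(1-\tau)}$.

*The links.* Take $e,g,g_1,\zeta,D$ from Lemma 4 and $\psi$ from Lemma 5. The function $\psi(2z)$ equals a constant $\psi_Q$ on each member $Q$ of a family $\mathcal Q$ of disjoint cubes of side $r$. This family is invariant under $z_1\mapsto z_1+\frac12$ modulo 1. Let $c_Q$ be the first coordinate of the centre of $Q$. Since $\frac14-\frac16>0$, at least $cr^{-K}$ of the cubes have $c_Q\le1/8$.

Fix an even $M\ge2$. Cut each $Q$ into $2M$ equal slabs along $z_1$, and pair the slabs that are mirror images about $c_Q$. Let $\zeta_{Q,l}$ consist of a rescaled copy of $\zeta$ on each slab of the $l$-th pair. For $\sigma_Q\in\{0,1\}^M$, $Q\in\mathcal Q$, set
$$\phi_\sigma(z,u)=\psi(2z)+Dh\sum_{Q,l}\sigma_{Q,l}\zeta_{Q,l}(z)+e(u).$$

The middle term has Hölder norm at most $C_Mhr^{-s}\to0$. By Lemmas 4 and 5, for large $\ell$, both $\|\phi_\sigma\|_s$ and the density of $Y$ are bounded by a constant $C(s,K)$. Dividing $Y$ by this constant leaves $T$ unchanged and puts all these laws in $\mathcal P$, provided that $B\ge B_0(s,K)$. We compute before this division.

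Under the prior $\Pi_0$, the $\sigma_Q$ are independent and uniform on the vectors with even sum. Under $\Pi_1$, they are independent and uniform on those with odd sum.

*Separation.* We have $T_{11}=\int a^2/f$, where $a(y)=E[X_1|Y=y]f(y)$. Switching one coordinate of $\sigma_Q$ from 0 to 1 adds
$$\Delta_Q=\frac{r^K}M(g_1-g)(\cdot-\psi_Q)$$
to $f$. By the mirror symmetry it adds $c_Q\Delta_Q$ to $a$. Hence $A_Q=a-c_Qf$ does not depend on $\sigma_Q$. Up to a term not depending on $\sigma_Q$, we have $T_{11}=\int_{A_Q\ne0}A_Q^2/f$. On this domain $f\ge|A_Q|>0$.

Fix the other cubes, and let $f_0$ be the density when $\sigma_Q=0$. The mean of $T_{11}$ over even $\sigma_Q$ minus its mean over odd $\sigma_Q$ is
$$2^{1-M}\int A_Q^2\sum_{i=0}^M\binom Mi\frac{(-1)^i}{f_0+i\Delta_Q}=2^{1-M}M!\int\frac{A_Q^2\Delta_Q^M}{\prod_{i=0}^M(f_0+i\Delta_Q)}\ge c_M\int A_Q^2\Delta_Q^M.$$
The inequality holds because $M$ is even and each factor in the denominator is one of our bounded densities.

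Now average over the other cubes, each with either parity. Every coordinate is a fair bit, and $(a,f)$ is affine in $\sigma$. So $EA_Q=\bar a-c_Q\bar f$, where the bars denote averages over all $\sigma$. The averaged law is invariant under the half-period shift, which gives $\bar a\ge\bar f/4$. Also $\bar f\ge|\Delta_Q|/2$. When $c_Q\le1/8$, it follows that $EA_Q^2\ge\Delta_Q^2/256$.

Change the parities one cube at a time. All the increments have the same sign, and Lemma 4(ii) gives
$$E_{\Pi_0}T_{11}-E_{\Pi_1}T_{11}\ge c_Mr^{-K}\beta^{M+2}wh^{1-\tau}=c_Mw\beta^{M+1}.\tag{6}$$

*Concentration.* We have $T_{11}=\sup_uE[2X_1u(Y)-u(Y)^2]$, the supremum being over $u:\mathbb R\to[0,1]$. Thus $T_{11}$ is Lipschitz for total variation. By Lemma 4(iii), changing one $\sigma_Q$ changes it by at most $Cr^Kw$. The Efron–Stein inequality bounds its standard deviation under either prior by $Cr^{K/2}w$, which is negligible compared with (6).

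*Indistinguishability.* Given $X$, the density of $Y$ is $\underline g(y-\psi(2Z))$ plus a nonnegative remainder. The mass of the remainder is $1-\int\underline g\le Cw$, whatever $X$ and $\sigma$ are. Mark the observations drawn from the remainder.

The predictors, the marks and the unmarked responses have a law that does not depend on $\sigma$. Each marked response depends on at most one coordinate of $\sigma$. Any $M-1$ coordinates of $\sigma_Q$ are independent fair bits under both priors. The two mixtures therefore agree unless some cube receives $M$ marked observations. Their total variation distance is at most
$$r^{-K}(Cnr^Kw)^M.$$

Fix $\eta>0$ and an even $M>1+1/\eta$, and choose $\ell$ so that $r^Kw\asymp n^{-1-\eta}$. Then this distance tends to zero. Thresholding an estimator halfway between the two prior means gives a test between the mixtures, so
$$R_n\ge c_Mw\beta^{M+1}\ge c_Mw(\log n)^{-C_M}.$$
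This proves part 3. In part 2 we have $r^Kw=\beta h$, hence $w\ge cn^{-(1+\eta)/j}$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 3.** For the weight $q_k$, the image density of the whole cube is $a=E[X_k|Y=\cdot\,]f$. On $I_l$, the $k$-th coordinate of $m_N$ is $a_{I_l}/f_{I_l}\in[0,1]$, and
$$|a-fa_{I_l}/f_{I_l}|\le|a-a_{I_l}|+|f-f_{I_l}|.$$
It is therefore enough to bound $\omega([0,1]^d)$ for each $\varrho$.

Start from the cube and apply Lemmas 2 and 3 repeatedly. By Lemma 2, generation $t$ has at most $C\delta^{-C_0}\rho_t^{-(K-1)}$ cells. By (3), each cell of the last generation has volume at most $Ch_{t_*}=C/N$. Consequently
$$\omega([0,1]^d)\le C\delta^{-C_0}\sum_{t=0}^{t_*}h_t^{\,1-\frac1j-\frac{K-1}s}\Big(\frac{\log N}N\Big)^{1/j}.$$
Since $1/N\le h_t\le1$, this is at most
$$CN^{C_0/(st_*)}\big(N^{-1/j}+N^{-1+(K-1)/s}\big)\log N.$$
The exponent $C_0$ does not depend on $t_*$, so it remains to take $t_*$ large. ∎

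## 6 Technical Results

We use four known facts.

**(F1)** Boolean operations, closures, images, derivatives and the choice of a section preserve bounded complexity. A set of bounded complexity has boundedly many connected components. A map of bounded complexity between subsets of $\mathbb R^d$ has boundedly many preimages at almost every point. See Yomdin & Comte (2004).

**(F2)** (Yomdin, 1987; Gromov, 1987; Burguet, 2008.) Fix $k$. A compact $d$-dimensional set of bounded complexity in $[0,1]^{d+1}$ is the union of boundedly many images of $[0,1]^d$ under continuous maps of bounded complexity. These maps are smooth in the open cube, with derivatives of orders $1,\dots,k$ bounded by 1.

**(F3)** (Yomdin, 1983; Yomdin & Comte, 2004.) If $F:(0,1)^d\to\mathbb R$ is $C^1$ and of bounded complexity, then $F(\{|\nabla F|\le\lambda\})$ is covered by boundedly many intervals of length $\lambda$. Indeed, this image has boundedly many components, and a section over it is a curve of bounded length.

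**(F4)** (Van der Corput's estimate; see Carbery, Christ & Wright, 1999.) If $|F^{(i)}|\ge\lambda$ on an interval, with $i\ge1$, then $|\{|F|\le\varepsilon\}|\le C_i(\varepsilon/\lambda)^{1/i}$.

**Lemma 1 (Regular patches).** *Let $A\ge2$ and $1/N\le h\le1$. Consider finitely many smooth maps $\Theta_a:(0,1)^d\to[0,1]^d$ and Borel sets $E_a\subset(0,1)^d$. Put $J_a=|\det D\Theta_a|$ and $F_a=\phi\circ\Theta_a$, and assume the following.*

*(a) Almost every point has at most $A$ preimages in total. For some $\nu_a>0$ we have $\nu_a\le J_a\le2\nu_a$, $|\partial_1J_a|\le A\nu_a$ and $|\partial_1\Theta_a|\le A$.*

*(b) All the $F_a$ take values in one interval of length $Ah$, and $|\partial_1F_a|,|\partial_1^2F_a|\le Ah$. For each $a$ there is $i\in\{1,\dots,j\}$ such that $|\partial_1^iF_a|\ge h/A$ everywhere.*

*(c) Lines parallel to the first axis meet $E_a$ in at most $A$ intervals. The $\Theta_a$ map the $E_a$ injectively onto disjoint sets, whose union is $G$.*

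*Then $\omega(G)\le CA^{C_0}h^{1-1/j}(\log N/N)^{1/j}$.*

*Proof.* Index the lines by $\lambda=(a,t_2,\dots,t_d)$, with the measure $d\pi=\nu_a\,dt_2\cdots dt_d$. Let $F_\lambda$ be the restriction of $F_a$ to the line, and let $R_\lambda$ be its range. By (F4), $|R_\lambda|\ge ch/A$. The area formula and $q\ge1/L$ give, for every interval $I$,
$$\int|F_\lambda^{-1}(I)|\,d\pi\le AL\,P(Y\in I).$$
It follows that
$$\|\pi\|\le CA^2h,\qquad\int|I_l\cap R_\lambda|\,d\pi\le A^2Lh/N.\tag{7}$$

Put $x_\lambda=\max_l|I_l\cap R_\lambda|/h\le A$. We claim that
$$\int x_\lambda\,d\pi\le CA^{C_0}\frac{\log N}N.\tag{8}$$
Every $R_\lambda$ contains one of $CA^2$ fixed points, and we group the lines accordingly. Within a group, the parts $R_\lambda^+$ to the right of the common point are nested. Let $p_\lambda$ be the measure of the lines $\lambda'$ in the group with $|R_{\lambda'}^+|\ge|R_\lambda^+|$.

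By (7), $p_\lambda|I_l\cap R_\lambda^+|\le A^2Lh/N$ for every $l$. Within the group, $\pi\{p_\lambda\le t\}\le t$. These parts therefore contribute at most
$$\int_0^{\|\pi\|}\min\{A,\,A^2L/(Nt)\}\,dt.$$
The left parts are treated in the same way, and (8) follows.

Next, $u_G=\int u_\lambda\,d\pi$, where $u_\lambda$ is the density of the image under $F_\lambda$ of the weight $1_{E_a}(\varrho\circ\Theta_a)J_a/\nu_a$. On each line this weight is bounded by $2L$ and has variation at most $CA$.

If $u\ge0$ vanishes outside $R_\lambda$, then
$$\omega(u)\le2\sum_l\int_{I_l}\big(u-\inf_{I_l}u\big)\le2hx_\lambda\operatorname{TV}(u).$$
When $i=1$, (b) gives $\operatorname{TV}(u_\lambda)\le CA^3/h$.

When $i\ge2$, we use the usual van der Corput splitting, as in Kosov (2025). By (F4), the set $\{|F_\lambda'|\le\varepsilon h\}$ has length at most $C(A\varepsilon)^{1/(i-1)}$. By Rolle's theorem, its complement consists of at most $2i$ intervals on which $F'_\lambda$ is monotone and of constant sign. Their image density has variation at most $CA/(\varepsilon h)$. Take $\varepsilon=x_\lambda^{1-1/i}$.

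In both cases $\omega(u_\lambda)\le CA^{C_0}x_\lambda^{1/j}$. Integrate this bound, using Hölder's inequality, (7) and (8). ∎

**Lemma 2 (Cells have codimension two).** *A cell $S$ of generation $t<t_*$ can be partitioned into at most $C\delta^{-d}$ pieces of bounded complexity and diameter at most $\rho_{t+1}$. If $t\ge(K+1)/\kappa$, then $C\delta^{-(K-1)}$ pieces suffice.*

*Proof.* Any grid of mesh $\rho_{t+1}$ gives the first bound.

By (3) and (4), $|S^+|\le Ch_t$. An axis-parallel line meeting $S$ meets $S^+$ in length at least $w_t$. So each projection of $S$ on a coordinate hyperplane has measure at most $Ch_t/w_t$.

Shift the grid uniformly at random. The expected number of grid lines meeting $S$ is at most
$$\frac{Ch_t}{w_t\rho_{t+1}^K}=C\delta^{t\kappa-K}\le C\delta<1.$$
Choose a shift for which no grid line meets $S$.

In each closed grid cube meeting $S$, take a face of least dimension $l$ that meets $S$, allowing the cube itself. Then $l\ge2$, and $S$ avoids the relative boundary of this face. The relative interior of the face thus contains a whole component of the intersection of $S$ with the plane of the face.

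At most $C\delta^{-(d-l)}\le C\delta^{-(K-1)}$ grid planes of dimension $l$ meet $S$. By (F1), each carries boundedly many components. Each face belongs to at most $2^d$ cubes, which gives the count. ∎

**Lemma 3 (Splitting a piece).** *Each piece $S'$ in Lemma 2 is a disjoint union of at most $C$ cells of generation $t+1$ and a set $G$ with*
$$\omega(G)\le C\delta^{-C_0}h_t^{1-1/j}(\log N/N)^{1/j}.$$

*Proof.* Drop the index $t$, and use primes for generation $t+1$. Let $P$ be the Taylor polynomial of $\phi$, of degree $\lceil s\rceil-1$, at a point of $S'$. On the closure of $S'$,
$$|\nabla^i(\phi-P)|\le C\rho'^{\,s-i}\le Cw'^{\,j+1-i}\qquad(0\le i\le j+1).\tag{9}$$

*Points that are not flat.* Let $G_1$ be the part of $S'$ where $|\nabla^iP|>C_1w'^{\,j+1-i}$ for some $1\le i\le j$. For large $C_1$, (9) gives $|\nabla^i\phi|\ge\delta^sw^{j+1-i}$ at such a point. On $S'\setminus G_1$, the derivative bounds required of generation $t+1$ hold.

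Partition $[0,1]^d$ into cubes of side $\sigma\asymp\delta^sw$, with a sufficiently small implied constant. Suppose that a cube $R$ meets $G_1$ at $x$. By equivalence of norms on homogeneous polynomials, there is a vector $e$ such that
$$|\partial_e^i\phi(x)|\ge c\delta^sw^{j+1-i},$$
with $1\le|e_l|\le2$ for all $l$, and $e_l>0$ exactly when $x_l\le\frac12$. The set $R+[0,\sigma]e$ lies in $S^+$. By (4), half of this lower bound persists on it.

The parallelepipeds $\Phi+[0,\sigma]e$, with $\Phi$ a facet of $R$, cover $R$. As $R$ varies, they have bounded overlap. Parametrize them affinely with first direction $e$, and assign each point of $G_1\cap R$ to the first of these parallelepipeds containing it. By (4), Lemma 1 applies to the whole of $G_1$, with $A=C\delta^{-s(j+1)}$.

*The remaining points.* Start with $U=S'\setminus G_1$, and put $v=|U|/\rho'^{\,d}\le1$. If $v\le1/N$, add $U$ to $G$ at a cost of $C/N$.

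Otherwise, apply (F2) to the graph of $P$ over the closure of $U$, rescaled horizontally by $\rho'$ and vertically by $Ch$. We obtain boundedly many charts $\Theta:(0,1)^d\to\overline U$ that cover $U$ up to a null set. They satisfy
$$|\nabla^i\Theta|\le\rho',\qquad|\nabla^i(P\circ\Theta)|\le Ch\qquad(1\le i\le k).$$
By (9), $F=\phi\circ\Theta$ satisfies $|\nabla F|,|\nabla^2F|\le Ch$ and $|\nabla F-\nabla(P\circ\Theta)|\le Ch'$.

Let $J=\rho'^{-d}\det D\Theta$. By (F1), $\|J\|_{L^1}\le Cv$. Also $\|J\|_{C^{k-1}}\le C$. The Gagliardo–Nirenberg inequality, with $\theta=(d+1)/(d+k-1)$, gives
$$\|J\|_{C^1}\le C\|J\|_{L^1}^{1-\theta}\|J\|_{C^{k-1}}^\theta\le CvN^\theta\le Cv/\delta,$$
once $k$ is fixed so that $\theta\le1/(st_*)$.

Let $C_2$ be large. By (F3), the values that the functions $P\circ\Theta$ take where $|\nabla(P\circ\Theta)|\le C_2h'$ lie in boundedly many disjoint intervals of length $h'$. Their preimages under $P$ in $U$ are cells of generation $t+1$. Remove these cells.

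Among the points left, consider those having a preimage with $|J|\ge\delta v$, and choose one such preimage by (F1). At this preimage $|\nabla F|\ge h'=\delta^sh$.

Cut the chart domains into cubes whose side is a small multiple of $\delta^s$, and recall that $s>2$. On each cube containing a chosen preimage, $J$ varies by a factor of at most 2, and one partial derivative of $F$ has modulus at least $h'/2$. After rescaling and permuting coordinates, Lemma 1 applies with $i=1$ and $A=C\delta^{-2s}$. Add these points to $G$.

What is left has bounded complexity and volume at most $C\delta|U|$. Repeat the procedure on it. After at most $\lceil st_*\rceil+1$ rounds we have $v\le1/N$. ∎

The last two lemmas use the notation (5), and their constants depend only on $s$ and $K$. Put $\theta_i=1/(100Ki^2)$, and let
$$\zeta(z)=\prod_{l\le K}\exp\Big(-\frac1{z_l(1-z_l)}\Big)$$
on $(0,1)^K$, extended by zero.

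**Lemma 4 (The noise map).** *There is a constant $D\ge1$ with the following property. For small $h$ there is an increasing function $e$ on $[0,1]$ such that $e(\epsilon)$, with $\epsilon$ uniform, has a density $g$, and:*

*(i) $\|e\|_s\le C$.*

*(ii) With $g_1(y)=\int_{[0,1]^K}g(y-Dh\zeta(z))\,dz$, we have $g-g_1\ge h^{\tau-1}/4$ on a set of measure at least $wh^{1-\tau}/2$.*

*(iii) Let $\overline g(y)$ and $\underline g(y)$ be the supremum and infimum of $g$ on $[y-Dh,y+Dh]$. Then $\int(\overline g-\underline g)\le Cw$. For intervals with $h\le|I|\le1$, we have $\int_I\overline g\le C|I|^\tau\log(2/|I|)$.*

*Proof.* Put $e(0)=0$. In part 2, let $e'(u)=h^{1-\tau}+u^{j-1}$. In part 3, let
$$e'(u)=h^{1-\tau}+\sum_{i\ge1:\;2^{-i}\ge h^\tau}\frac{2^{-Ki}}{\theta_i}\sum_{l\in\mathbb Z}\Big(1-\frac{(2^iu-l)^2}{\theta_i^2}\Big)_+^{K+1}.$$
The $i$-th term adds at most $C2^{-(K+1)i}(2^i/\theta_i)^{\max(s,1)}$ to $\|e\|_s$. This is summable, so (i) holds.

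In both cases $g\le h^{\tau-1}$ and $e(u+t)-e(u)\ge ct^{1/\tau}$. To see the second bound in part 3, use the constant term if $t\le2h^\tau$. Otherwise, integrate over one period the term with $2^{-i}\le t\le2^{1-i}$. Hence $\int_Ig\le C|I|^\tau$.

The law of $\zeta$ under Lebesgue measure on the cube is absolutely continuous. It is thus the sum of a measure with bounded density and a measure of mass at most $1/8$. Therefore
$$g_1\le h^{\tau-1}\big(\tfrac18+CD^{\tau-1}\big)\le\tfrac14h^{\tau-1}$$
for large $D$. On the other hand, $e'\le2h^{1-\tau}$ on a set of measure at least $w/2$. This set is $[0,h^\tau]$ in part 2, and the set where all the bumps vanish in part 3. Its image under $e$ proves (ii).

Finally, $\int_I(\overline g-\underline g)$ is at most $2Dh$ times the variation of $g$ on the $Dh$-neighbourhood of $I$. Each polynomial piece of $e'$ contributes at most $Ch^{\tau-1}$ to this variation. In part 2 there is one piece. In part 3, an interval of length $t$ meets at most $C(th^{-\tau}+\log(1/h))$ pieces. Taking $t=1$, and then $t\le C|I|^\tau$, gives (iii). ∎

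**Lemma 5 (A Whitney-type function).** *For large $\ell$ there is a smooth $\mathbb Z^K$-periodic function $\psi$ with $\|\psi\|_s\le C$ and the following two properties. For at least $5/6$ of the dyadic cubes of side $2^{-\ell}$, it is constant on the concentric cube of half the side. For all $y$,*
$$\int_{[0,1]^K}\sup_{0\le t\le Dh}g(y-\psi(z)-t)\,dz\le C.\tag{10}$$

*Proof.* We use a martingale argument of the type developed by Shmerkin & Suomala (2018). For a dyadic cube $Q$ of side $2^{-i}$ in the torus, let $\chi_Q$ be $1_Q$ mollified at radius $\theta_i2^{-i}$. At each level these functions sum to 1, and at most $2^K$ of them are nonzero at any point. With independent $\xi_Q$ uniform on $[0,1]$, put
$$\psi_i=\sum_{l=1}^ia_l\sum_{\operatorname{side}(Q)=2^{-l}}\xi_Q\chi_Q,\qquad\psi=\psi_\ell.$$

The norm is at most $C\sum a_i(2^i/\theta_i)^s<\infty$. The transition zones of level $i$ meet the middle halves of a fraction at most $8K\theta_i$ of the cubes of side $2^{-\ell}$. Since $8K\sum\theta_i<1/6$, the first property holds.

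Let $\mu=\overline g\,dy$, which has bounded mass and support, and put $a_0=1$. The variable $\psi_\infty(z)-\psi_i(z)$ lies in $[0,Ca_i]$. It includes two independent uniform summands of length at least $ca_i$. Its density $k_{i,z}$ is therefore bounded by $C/a_i$ and is $C/a_i^2$-Lipschitz. For each $y$,
$$f_i(y)=\int(k_{i,z}*\mu)(y-\psi_i(z))\,dz$$
is a martingale in $i$, and $f_0\le C$. By the support of $k_{i,z}$, every interval $I$ satisfies
$$\int\mu(I-\psi_i(z))\,dz\le(|I|+Ca_i)\|f_i\|_\infty.\tag{11}$$

Let $1\le i\le\ell$, and condition on the earlier levels. Changing one $\xi_Q$ of level $i$ changes $f_i(y)$ by at most
$$d_Q=\frac C{a_i}\int_{\operatorname{supp}\chi_Q}\mu\big([y-Ca_i,y]-\psi_{i-1}(z)\big)\,dz.$$
Lemma 4(iii) gives $d_Q\le Ci2^{-Ki}a_i^{\tau-1}\le Ci^{-5}$, and (11) gives $\sum_Qd_Q\le C\|f_{i-1}\|_\infty$.

Suppose that $\|f_{i-1}\|_\infty\le10\Lambda$, with $\Lambda\ge1$. By McDiarmid's inequality, $f_i(y)-f_{i-1}(y)$ exceeds $\Lambda i^{-3/2}$ with conditional probability at most $e^{-c\Lambda i^2}$. By the Lipschitz bound, a grid of $C^i$ points then gives
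$$\|f_i\|_\infty\le\|f_{i-1}\|_\infty+2\Lambda i^{-3/2}$$
outside an event of probability $C^ie^{-c\Lambda i^2}$.

For a large constant $\Lambda\ge\|f_0\|_\infty$, these probabilities sum to less than 1. By induction, some realization has $\|f_\ell\|_\infty\le10\Lambda$. Since
$$\sup_{0\le t\le Dh}g(x-t)\le\frac{\mu([x-Dh,x])}{Dh},$$
(10) follows from (11) with $i=\ell$. ∎
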